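# Who learns whom. Reconstructing interaction in dynamic modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic modeling paradigm of Case and Kötzing, two computable players exchange messages forever, and one *learns* the other iff its messages are eventually programs for the other's message sequence. We erase the players' programs and messages, keep only the unlabeled directed graph of who learns whom, and ask what can be recovered.

The conversations can be recovered, round by round, by first-order formulas that do not depend on the learning criterion. Hence every isomorphism between two such graphs is a renaming of messages. We use this to classify the graphs. The graph distinguishes linear time players from quadratic time players, and so on. For arbitrary computable players it determines the criterion, including the exact number of errors allowed in a conjecture. For polynomial time players, finite error bounds are invisible, and the standard criteria yield exactly five graphs up to isomorphism. Each of these graphs has a first-order theory equivalent to true arithmetic.

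*Keywords:* Inductive inference, Interactive learning, Definability

## 1. Introduction and motivation

In **crossfeeding**, two players $h$ and $g$ each output a number in every round, after seeing the other's outputs from all earlier rounds. In *learning to coordinate* [12], $h$ succeeds iff the two outputs agree in almost all rounds (criterion $\mathbf M$). In *dynamic modeling* [5], $h$ succeeds iff almost all its outputs are programs for the output sequence of $g$ (criterion $\mathbf{Bc}$). One may also require that these programs converge syntactically ($\mathbf{Ex}$), or allow each of them $a$ errors ($\mathbf{Ex}^a$, $\mathbf{Bc}^a$).

Here learner and learnee are objects of the same kind. Each criterion therefore defines a directed graph on the players, with $h\to g$ iff $h$ learns $g$. We call it the *learning graph*. Several results of Case and Kötzing are statements about this graph. For example, every vertex has an incoming edge, and some vertex returns all its incoming edges [5, Proposition 4.1 and Theorem 4.3].

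Their paper asks what a player can hide from its partner. We ask what the whole population can hide from an outsider who sees only the unlabeled learning graph. Such an outsider gets one bit for each ordered pair of anonymous players, and no finite part of a conversation determines that bit. The following table shows what the outsider can nonetheless recover.

| | Computable players | Polynomial time players |
|---|---|---|
| All conversations, up to renaming | yes | yes |
| Whether the criterion is of type $\mathbf{Ex}$, $\mathbf{Bc}$ or $\mathbf M$ | yes | yes |
| Whether the number of errors is bounded | yes | yes |
| The value of the bound | yes | **no** |

To our knowledge, this question has not been considered before. The correspondence theorems of [5] compare criteria by inclusion of learnability classes, so the players keep their names. Skapinakis [15] extends the study of secrecy to several players and to restricted strategies. The competency isomorphisms of [4] compare the sets of partners of two coordinators, that is, two neighborhoods in one graph. In a different learning model, [3] studies the recovery of a concept class from its contradiction graphs.

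The closest methods come from finite game theory. Mailath, Samuelson and Swinkels [11] detect extensive form structure in a normal form. Battigalli, Leonetti and Maccheroni [1] show that the map from strategy profiles to plays determines a game structure up to two transformations. Our passage from conversations to their initial segments is an infinite, first-order analog of such results. However, we are not given the map from pairs of players to conversations. We must first extract it from success and failure alone.

Section 2 contains preliminaries, and Section 3 defines learning graphs.

Section 4 proves the Reconstruction Theorem (Theorem 4.4) under one general hypothesis, *steerability*. It yields a description of all isomorphisms (Theorem 4.6) and the degree of the first-order theory (Corollary 4.9).

Section 5 proves the classification (Theorem 5.8). In particular, Theorem 5.6 gives a polynomial time renaming of messages which, among polynomial time players, turns learning with at most $n$ errors into exact learning. By Theorem 5.4, no bijection whatsoever does this among all computable players.

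## 2. Mathematical preliminaries

For computability theory we follow [14]. We identify numbers in $\mathbb N=\{0,1,\dots\}$ with their dyadic strings, and $|n|$ is the maximum of $1$ and the length of $n$. "Almost all" and $\forall^\infty$ mean "all but finitely many".

As in [5, Section 2], $\varphi$ is an acceptable programming system with linear time functions $s$, pad and unpad satisfying
$$\varphi_{s(e,n)}(m)=\varphi_e(n,m),\qquad \varphi_{\mathrm{pad}(e,n)}=\varphi_e,\qquad \mathrm{unpad}(\mathrm{pad}(e,n))=n.$$
**KRT** is Kleene's Recursion Theorem. We write $\psi=^a q$ iff $\psi$ and $q$ differ on at most $a$ arguments, or on finitely many if $a=*$. Divergence counts as a difference.

Seq is the tree of finite sequences of numbers, ordered by extension. The words *child*, *parent*, *sibling* and *antichain* refer to this order. The set of parents of members of $A$ is $\mathrm{par}(A)$. Juxtaposition denotes concatenation, $\mathrm{len}(\tau)$ is the number of entries of $\tau$, and $q[n]=q(0)\dots q(n-1)$. Machines receive $\tau$ as a list, of size $|\tau|=1+\sum_i(1+|\tau(i)|)$.

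A *player* is a total function $\mathrm{Seq}\to\mathbb N$. For $k\ge1$, $\mathbf F_k$ is the class of players computable in time $O(|\tau|^k)$ on a multi-tape Turing machine. Let $\mathbf{PF}=\bigcup_k\mathbf F_k$, and let $\mathcal R$ be the class of all computable players. The *standard classes* are
$$\mathbf F_1\subset\mathbf F_2\subset\dots\subset\mathbf{PF}\subset\mathcal R.$$

A *conversation* is a pair $(p,q)$ of total functions $\mathbb N\to\mathbb N$, and a *criterion* is a set of conversations. The *standard criteria* [5,6,12] are the following, for $a\in\mathbb N\cup\{*\}$:
$$\begin{aligned}
\mathbf{Ex}^a&=\{(p,q)\mid \exists e:\ \varphi_e=^a q\ \wedge\ \forall^\infty n\ p(n)=e\},\\
\mathbf{Bc}^a&=\{(p,q)\mid \forall^\infty n\ \varphi_{p(n)}=^a q\},\\
\mathbf M&=\{(p,q)\mid p=^*q\}.
\end{aligned}$$
We omit the superscript $0$.

For players $h,g$, the conversation $\mathbf X(h,g)=(p,q)$ is given by $p(n)=h(q[n])$ and $q(n)=g(p[n])$. For a total $q$, let $\mathbf G(h,q)=(\lambda n.\,h(q[n]),\,q)$. This is the conversation of $h$ with the *blind player* $\lambda\sigma.\,q(\mathrm{len}(\sigma))$.

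A set $S$ of total computable functions is *$\delta$-learnable* iff some $h\in\mathcal R$ has $\mathbf G(h,q)\in\delta$ for all $q\in S$. This is ordinary passive learning. For $\mathbf{Ex}^a$ and $\mathbf{Bc}^a$ it is well known that requiring total learners costs nothing.

We use the following published results.

**Theorem 2.1** (Smith [16] for $\mathbf{Ex}$, Daley [7] for $\mathbf{Bc}$). *Let $\mathbf I\in\{\mathbf{Ex},\mathbf{Bc}\}$. For $n\geq 0$, every $\mathbf I^n$-learnable set is a union of $n+1$ $\mathbf I$-learnable sets. For $n\ge1$, some $\mathbf I^n$-learnable set is not a union of $n$ $\mathbf I$-learnable sets.*

**Theorem 2.2** (Harrington and Slaman; see [9]). *True first-order arithmetic is many-one reducible to the first-order theory of the computably enumerable (c.e.) sets under inclusion.*

## 3. Learning graphs

### 3.1. Definitions

A *position* is a pair $u=(\sigma,\tau)$ of finite sequences of equal length. Positions form a tree, in which $u$ has the children $u(a,b)=(\sigma a,\tau b)$. The initial segments of a conversation $x=(p,q)$ are the positions $x[n]=(p[n],q[n])$. A bar denotes *mirroring*: $\bar u=(\tau,\sigma)$ and $\bar x=(q,p)$.

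The *tree* of a player $h$ is
$$\mathrm{Tr}(h)=\{(\sigma,\tau)\mid \forall i<\mathrm{len}(\tau):\ \sigma(i)=h(\tau[i])\}.$$
A *branch* of $h$ is a conversation whose initial segments all lie in $\mathrm{Tr}(h)$. Directly from the definitions,
$$\mathbf X(h,g)=x\quad\Leftrightarrow\quad x\text{ is a branch of }h\text{ and }\bar x\text{ is a branch of }g.\tag{1}$$

The *patched* player $h\langle\tau:f\rangle$ agrees with $f$ on $\tau$ and its extensions, and with $h$ elsewhere. A *society* is a class of players which contains the constant players and is closed under patching. All standard classes are societies. For a society $\mathcal C$, let
$$K_{\mathcal C}=\{\mathbf X(h,g)\mid h,g\in\mathcal C\}.$$

Every position $(\sigma,\tau)$ lies in the tree of some member of $\mathcal C$: successively patch in the constant $\sigma(i)$ at $\tau[i]$. Applying this to $u$ and $\bar u$ shows that *every position $u$ is extended by a member of $K_{\mathcal C}$*.

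**Definition 3.1.** Let $\mathcal C$ be a society and $\delta$ a criterion. The *learning graph* $\Gamma(\mathcal C,\delta)$ has vertex set $\mathcal C$, with $h\to g$ iff $\mathbf X(h,g)\in\delta$. It is *standard* iff $\mathcal C$ and $\delta$ are standard.

The graph is *steerable* iff, for all $h,g\in\mathcal C$ and every initial segment $u$ of $\mathbf X(h,g)$, there are $h^+,h^-\in\mathcal C$ such that both $\mathbf X(h^\pm,g)$ extend $u$, $h^+\to g$ and $h^-\not\to g$.

Intuitively, against a fixed partner it is never too late to succeed and never too late to fail.

### 3.2. Examples

**Proposition 3.2.** *Every standard learning graph is steerable.*

**Proof.** Let $u=(\sigma,\tau)=\mathbf X(h,g)[n]$.

For $\mathbf{Ex}^a$ and $\mathbf{Bc}^a$ we argue as in [5, Proposition 4.1]. By **KRT** there is $e$ such that $\varphi_e(m)=g((\sigma eee\dots)[m])$ for all $m$. Take $h^+=h\langle\tau:\lambda\rho.\,e\rangle$. For $h^-$, replace $e$ by a program for the nowhere defined function.

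For $\mathbf M$, let $r$ be either the identity or the characteristic function of $\{0\}$. Put
$$f(\rho)=r\Big(g\big(\sigma\ r(\rho(n))\dots r(\rho(\mathrm{len}(\rho)-1))\big)\Big).$$
The argument of $g$ is computable in linear time, so $f\in\mathcal C$. The conversation $(p,q)=\mathbf X(h\langle\tau:f\rangle,g)$ extends $u$, and by induction $p(i)=r(q(i))$ for all $i\ge n$. The first choice of $r$ gives $h^+$ and the second gives $h^-$. □

## 4. Reconstruction

Up to and including Theorem 4.4, we work in a steerable graph $\Gamma(\mathcal C,\delta)$, and all players are in $\mathcal C$. We first show that one conversation can be steered without disturbing others.

**Lemma 4.1.** *Let $u$ be an initial segment of $\mathbf X(h,g)$. There is $h'$, with either prescribed truth value of $h'\to g$, such that $\mathbf X(h',g)$ extends $u$ and every branch of $h$ not extending $u$ is a branch of $h'$.*

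**Proof.** Let $u=(\sigma,\tau)$, let $f$ be the appropriate one of $h^\pm$, and put $h'=h\langle\tau:f\rangle$. Then $\mathbf X(f,g)$ is a branch of $h'$, so it equals $\mathbf X(h',g)$ by (1). If a branch $(p,q)$ of $h$ does not extend $u$, then $q$ does not extend $\tau$. Hence $h'$ and $h$ agree on all $q[n]$. □

We call this *steering $h$ against $g$ at $u$*. By (1), it preserves each conversation $\mathbf X(h,g')$ that does not extend $u$.

Consider the formula
$$\mathrm{Cov}(g;g_1,g_2):\qquad \forall h\ \big(h\to g\ \Rightarrow\ (h\to g_1\vee h\to g_2)\big).$$
Its meaning turns out to be independent of the criterion.

**Lemma 4.2.** *$\mathrm{Cov}(g;g_1,g_2)$ holds iff every branch of $g$ is a branch of $g_1$ or of $g_2$.*

**Proof.** "$\Leftarrow$": For any $h$, $\mathbf X(g,h)$ is a branch of some $g_i$. By (1), $\mathbf X(h,g_i)=\mathbf X(h,g)$.

"$\Rightarrow$": Suppose some branch of $g$ is a branch of neither $g_i$. It has an initial segment $u\notin\mathrm{Tr}(g_1)\cup\mathrm{Tr}(g_2)$. Choose $h$ with $\bar u\in\mathrm{Tr}(h)$, so that $\mathbf X(h,g)$ extends $\bar u$. By Lemma 4.1 we may assume $h\to g$. No conversation of the form $\mathbf X(f,g_i)$ extends $\bar u$, so none equals $\mathbf X(h,g)$.

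Steer $h$ against $g_1$ at a position not on $\mathbf X(h,g)$. This gives $h'$ with $\mathbf X(h',g)=\mathbf X(h,g)$ and $h'\not\to g_1$. If $\mathbf X(h',g_2)=\mathbf X(h',g_1)$, then $h'$ refutes Cov. Otherwise, steer $h'$ to fail against $g_2$, at a position on neither $\mathbf X(h',g)$ nor $\mathbf X(h',g_1)$. The resulting player refutes Cov. □

The next lemma detects a difference between two conversations even when their outcomes are the same.

**Lemma 4.3.** *$\mathbf X(h,g)\neq\mathbf X(h,g')$ iff there are $h_1,h_2$ such that $\mathrm{Cov}(h;h_1,h_2)$ holds and, for $i=1,2$, exactly one of $h_i\to g$ and $h_i\to g'$ holds.*

**Proof.** "$\Leftarrow$": Suppose both conversations equal $x$. By Lemma 4.2, $x$ is a branch of some $h_i$. By (1), $\mathbf X(h_i,g)=x=\mathbf X(h_i,g')$, so $h_i$ learns both players or neither.

"$\Rightarrow$": Take distinct initial segments $u,u'$ of $\mathbf X(h,g)$ and $\mathbf X(h,g')$, of equal length. Obtain $h_1$ by steering $h$ against $g$ at $u$, so that $h_1\to g$ iff $h\not\to g'$. Obtain $h_2$ by steering $h$ against $g'$ at $u'$, so that $h_2\to g'$ iff $h\not\to g$.

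We have $\mathbf X(h_1,g')=\mathbf X(h,g')$ and $\mathbf X(h_2,g)=\mathbf X(h,g)$, so the edges are as required. Every branch of $h$ avoids $u$ or avoids $u'$, and is therefore a branch of $h_1$ or of $h_2$. □

**Theorem 4.4** (Reconstruction). *One fixed list of parameter-free first-order formulas interprets, in every steerable graph $\Gamma(\mathcal C,\delta)$, the set $K_{\mathcal C}$ and the set of all positions, together with the following.*

1. *The map $\mathbf X$ and mirroring.*
2. *The relations "$x$ extends $u$", "$v$ extends $u$" and "$u\in\mathrm{Tr}(h)$".*
3. *The relations $a=a'$ and $b=b'$ between positions $u(a,b)$ and $u(a',b')$.*

**Proof.** By (1), $\mathbf X(h,g)=\mathbf X(h',g')$ holds iff
$$\mathbf X(h,g)=\mathbf X(h,g')\quad\text{and}\quad\mathbf X(g',h)=\mathbf X(g',h').$$
This is definable by Lemma 4.3. Thus $K_{\mathcal C}$ is interpreted as a quotient of $\mathcal C^2$, and $\mathbf X$ and the mirroring of conversations are definable. So is the branch relation, since $\mathbf X(h',g)$ is a branch of $h$ iff it equals $\mathbf X(h,g)$.

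For distinct $x,y\in K_{\mathcal C}$, let $x\wedge y$ be their longest common initial segment. Look at the first round in which they differ. Put $t(x,y)=1$ if only the first messages differ there, $t(x,y)=2$ if only the second messages differ, and $t(x,y)=3$ if both differ. Put $t(x,x)=0$.

**Claim 1.** *Each relation $t(x,y)=i$ is definable.*

**Proof.** Distinct branches $x,y$ of one player have $t(x,y)=2$. Conversely, suppose $t(x,y)=2$, with the first difference in round $n$. Let $x$ be a branch of $h$, and let $y=(p',q')$ be a branch of $h'$. Then both are branches of $h\langle q'[n+1]:h'\rangle$. So $t(x,y)=2$ iff $x,y$ are distinct branches of a common player. Mirroring defines the value $1$, equality defines the value $0$, and $3$ is the remaining case. □

**Claim 2.** *Let $x,y,z\in K_{\mathcal C}$ with $x\ne y$. Then $z$ extends $x\wedge y$ iff there are $w,w'\in K_{\mathcal C}$ such that*
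$$t(w,x)\ne t(w,y),\qquad t(w',x)\neq t(w',y),\qquad t(z,w)\ne t(z,w').$$

**Proof.** Let $u=x\wedge y$. A conversation not extending $u$ has the same $t$-value with all conversations extending $u$. Hence the first two inequalities force $w$ and $w'$ to extend $u$, and the third then forces $z$ to extend $u$.

Conversely, let $x,y,z$ extend $u(a,b)$, $u(a',b')$ and $u(c,d)$, respectively. By mirroring if necessary, assume $a\ne a'$. By exchanging $x$ and $y$ if necessary, assume $c\neq a$. For each $k$, choose $w_k\in K_{\mathcal C}$ extending $u(a,k)$, with $w_b=x$. Then $t(w_k,x)\in\{0,2\}$ and $t(w_k,y)\in\{1,3\}$. Moreover $t(z,w_d)=1$ and $t(z,w_{d+1})=3$. Take $w=w_d$ and $w'=w_{d+1}$. □

Every position is extended by a member of $K_{\mathcal C}$. Consequently, every position has the form $x\wedge y$, and $v$ extends $u$ iff all members of $K_{\mathcal C}$ extending $v$ also extend $u$. Claim 2 therefore interprets the positions, with both extension relations and mirroring.

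Next, $u\in\mathrm{Tr}(h)$ iff some $\mathbf X(h,g)$ extends $u$. Finally, distinct siblings $u(a,b)$ and $u(a',b')$ have $a=a'$ iff conversations through them have $t$-value $2$, and they have $b=b'$ iff that value is $1$. □

We now say precisely what the graph leaves undetermined.

**Definition 4.5.** A *renaming* $T$ is given by a permutation $\pi_u$ of $\mathbb N$ for each position $u$. It fixes the empty position and acts on the others by
$$T\big(u(a,b)\big)=T(u)\big(\pi_u(a),\pi_{\bar u}(b)\big).$$
It acts on conversations through their initial segments.

Intuitively, all players use one dictionary, which may depend on the history as seen by the speaker. No computability is required of it.

The trees of players are exactly the nonempty subtrees of positions in which the children of each member $u$ are all the $u(a,b)$, $b\in\mathbb N$, for a single $a$. Renamings preserve this shape. So each player $h$ has a unique image $Th$ with $\mathrm{Tr}(Th)=T(\mathrm{Tr}(h))$. By (1),
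$$\mathbf X(Th,Tg)=T\,\mathbf X(h,g).\tag{2}$$

**Theorem 4.6** (Isomorphism Correspondence). *Let $\Gamma(\mathcal C,\delta)$ and $\Gamma(\mathcal C',\delta')$ be steerable. A bijection $F:\mathcal C\to\mathcal C'$ is an isomorphism iff there is a renaming $T$ such that*
$$\forall h\in\mathcal C:\ F(h)=Th\qquad\text{and}\qquad\forall x\in K_{\mathcal C}:\ (x\in\delta\Leftrightarrow Tx\in\delta').$$
*This renaming is unique.*

**Proof.** "$\Leftarrow$": By (2).

"$\Rightarrow$": The formulas of Theorem 4.4 are the same for both graphs. Hence $F$ induces a bijection $T$ of positions which preserves all the listed structure. By item 3, $T$ maps the children of $u$ to those of $T(u)$ by a map of the form $(a,b)\mapsto(\pi_u(a),\pi'_u(b))$, where $\pi_u,\pi'_u$ are permutations. Since $T$ commutes with mirroring, $\pi'_u=\pi_{\bar u}$. So $T$ is a renaming.

By item 2, $T(\mathrm{Tr}(h))=\mathrm{Tr}(F(h))$, so $F(h)=Th$. The condition on criteria follows from (2). Uniqueness also follows from (2), since every position lies on a member of $K_{\mathcal C}$. □

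**Remark 4.7.** Steerability cannot be dropped. Consider $\Gamma(\mathcal R,\mathbf{Bcc})$, where $\mathbf{Bcc}$ requires each player to $\mathbf{Bc}$-learn the other [5]. Constant players that output programs for the nowhere defined function are isolated, so exchanging two of them is an automorphism. No renaming induces it. Indeed, every position lies on a conversation of two nonconstant players, so a renaming that fixes all nonconstant players is the identity.

For applications, we view the graph from one player $h$. Each $\tau\in\mathrm{Seq}$ is the second component of exactly one position in $\mathrm{Tr}(h)$, so $\mathrm{Tr}(h)$ is a copy of Seq. A renaming $T$ maps $\mathrm{Tr}(h)$ onto $\mathrm{Tr}(Th)$, and thereby induces an automorphism $T_h$ of the tree Seq.

Let $\mathrm{Diff}(h,h')$ be the set of minimal $\tau$ with $h(\tau)\ne h'(\tau)$. It corresponds to the set of maximal positions in $\mathrm{Tr}(h)\cap\mathrm{Tr}(h')$. It is therefore definable from $h$ and $h'$, and
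$$T_h(\mathrm{Diff}(h,h'))=\mathrm{Diff}(Th,Th').\tag{3}$$
A *$\mathcal C$-antichain* is an antichain in Seq whose characteristic function is in $\mathcal C$.

**Lemma 4.8.** *Let $\mathcal C$ be standard and $h\in\mathcal C$. Every $\mathcal C$-antichain equals $\mathrm{Diff}(h,h')$ for some $h'\in\mathcal C$. Conversely, for $h'\in\mathcal C$, the set $\mathrm{Diff}(h,h')$ is a decidable antichain, and it is a $\mathcal C$-antichain if $\mathcal C\in\{\mathbf{PF},\mathcal R\}$.*

**Proof.** For the first statement, add the characteristic function of the antichain to $h$. For the second, compare $h$ and $h'$ on all initial segments of the input. □

Thus, for $\mathcal C\in\{\mathbf{PF},\mathcal R\}$, first-order sentences about the graph can quantify over the $\mathcal C$-antichains in the copy of Seq belonging to $h$.

**Corollary 4.9.** *The first-order theory of every standard learning graph is many-one equivalent to true arithmetic.*

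**Proof.** In terms of programs, the vertex set, equality and the edge relation are arithmetical. This gives one reduction.

For the other, fix any $h$, and let $h'$ represent the set of $b$ such that some member of $\mathrm{Diff}(h,h')$ begins with $b$. This set is c.e. Every c.e. set $W$ is represented, by Lemma 4.8 and the linear time antichain
$$\{b0^m\mid\text{a fixed machine with domain }W\text{ halts on }b\text{ after exactly }m\text{ steps}\}.$$
Inclusion between represented sets is definable by Theorem 4.4. Since every $h$ works, $h$ can be quantified away. Now apply Theorem 2.2. □

## 5. Classification

A renaming can change the lengths of messages, but it cannot change the numbering of rounds. This suffices to measure running time.

**Theorem 5.1** (Running Time Is Visible). *Standard learning graphs on different classes are not isomorphic.*

**Proof.** Say that $Z\subseteq\mathbb N$ is *coded in $\mathcal C$* iff there are $h,h',g\in\mathcal C$ such that, with $\mathbf X(h,g)=(p,q)$,
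$$\mathrm{Diff}(h,h')=\{q[n]b\mid n\in Z,\ b\ne q(n)\}.\tag{4}$$
By Theorem 4.6, (2) and (3), isomorphic graphs have the same coded sets. Below, the time needed to decide $n\in Z$ is measured in the value of $n$.

Suppose $Z$ is coded in $\mathbf F_k$. The sizes $S_n=\max(|p[n]|,|q[n]|)$ satisfy $S_{n+1}\le cS_n^k$ for a constant $c$, so $\log S_n=O(nk^n)$. We can decide $n\in Z$ by computing $q[n+1]$ and comparing $h$ with $h'$ on $q[n]b$, for some $b\in\{0,1\}\setminus\{q(n)\}$. This takes time $2^{O(nk^n)}$.

In particular, some decidable set is not coded in $\mathbf{PF}$. By Lemma 4.8, every decidable set is coded in $\mathcal R$. It remains to find a set coded in $\mathbf F_l$ but not in $\mathbf F_k$, where $l=k+1$.

The time hierarchy diagonalization [10], on unary inputs, gives a set $Z$ decidable in time $O(2^{l^n})$ but not in time $2^{O(nk^n)}$. Let $h=g$ map $\tau$ to the string of $|\tau|^l$ ones. Then $h\in\mathbf F_l$. The sizes $|q[n]|$ at least double in each round, and $|q[n]|^l\ge2^{l^n}$ for $n\ge1$.

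Given $\tau$, generate $q$ until the longest $q[n]$ extended by $\tau$ is found. By the doubling, this takes time $O(|\tau|^l)$. Then test whether $\mathrm{len}(\tau)=n+1$ and $n\in Z$, again in time $O(|\tau|^l)$. Hence the right side of (4) is an $\mathbf F_l$-antichain, and Lemma 4.8 supplies $h'$. □

We next separate the three kinds of criteria. Call a subset of Seq *thin* iff it contains no two distinct siblings.

**Proposition 5.2.** *Let $\mathcal C\in\{\mathbf{PF},\mathcal R\}$ and $a,b\in\mathbb N\cup\{*\}$. No two of $\Gamma(\mathcal C,\mathbf{Ex}^a)$, $\Gamma(\mathcal C,\mathbf{Bc}^b)$ and $\Gamma(\mathcal C,\mathbf M)$ are elementarily equivalent.*

**Proof.** The third graph is symmetric. The first two are not: a player that always outputs a program for the nowhere defined function learns nobody, yet has an incoming edge by steerability.

By Section 4, the following statement is first-order.

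> For every $h$ and every $\mathcal C$-antichain $A$, there is a $\mathcal C$-antichain $B\subseteq A$ such that $\mathrm{par}(B)$ is thin and the following holds. Whenever $g\to h$, $\mathbf X(h,g)=(p,q)$, and all $q[n]$ are in $\mathrm{par}(A)$, almost all $q[n]$ are in $\mathrm{par}(B)$.

It is true for $\mathbf{Ex}^a$. Let $B$ consist of the members of $A$ of the form $\rho ccd$, where $c,d\in\mathbb N$. Then $\mathrm{par}(B)$ is thin. If $g\to h$, then $q$ is eventually constant, which gives the conclusion.

It is false for $\mathbf{Bc}^b$. Let $h$ be constantly $0$, and let $e_0,e_1$ be distinct nonzero programs for the zero function. Let $A=\{\rho0\mid\rho\in\{e_0,e_1\}^*\}$. Given a $\mathcal C$-antichain $B\subseteq A$ with $\mathrm{par}(B)$ thin, define
$$q(n)=\begin{cases}e_0,&\text{if }q[n]e_00\notin B;\\ e_1,&\text{otherwise.}\end{cases}$$
The blind player for $q$ is in $\mathcal C$ and learns $h$. All $q[n]$ are in $\mathrm{par}(A)$. By thinness, no $q[n]$ with $n\ge1$ is in $\mathrm{par}(B)$. □

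Counting errors is harder, since a renaming need not preserve the number of places where two sequences differ. We count instead how many error-free learners are needed to replace one learner that makes errors. For this we describe learnability without mentioning programs. Part (a) below is a form of Podnieks' characterization of $\mathbf{Bc}$ by next-value prediction [13]. Part (b) also records mind changes.

**Lemma 5.3.** *Let $U\subseteq\mathrm{Seq}$ be a decidable tree and $S$ a set of computable infinite paths through $U$.*

(a) *$S$ is $\mathbf{Bc}$-learnable iff there is a thin c.e. $W\subseteq U$ containing almost all initial segments of each $q\in S$.*

(b) *$S$ is $\mathbf{Ex}$-learnable iff there are a decidable $V\subseteq U$ and a thin c.e. $W\subseteq U$ such that each $q\in S$ has a longest initial segment in $V$, and all its longer initial segments are in $W$.*

**Proof.** "$\Rightarrow$": Given a learner $h$, put $W=\{\tau b\in U\mid\varphi_{h(\tau)}(\mathrm{len}(\tau))=b\}$. For (b), let $V$ consist of the root of $U$ and all $\tau b\in U$ with $h(\tau b)\ne h(\tau)$.

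"$\Leftarrow$": Let $w(\tau)$ be a program that lists the entries of $\tau$, and then repeatedly extends its list to the child found in $W$. For (a), conjecture $w(\tau)$ on input $\tau$. For (b), conjecture $w(\rho)$, where $\rho$ is the longest initial segment of $\tau$ in $V$, and conjecture $0$ if there is none. □

**Theorem 5.4** (Errors Are Visible). *Let $\mathbf I\in\{\mathbf{Ex},\mathbf{Bc}\}$, $m\in\mathbb N$ and $a\in\{m+1,m+2,\dots\}\cup\{*\}$. Then $\Gamma(\mathcal R,\mathbf I^m)$ and $\Gamma(\mathcal R,\mathbf I^a)$ are not elementarily equivalent.*

**Proof.** For a decidable antichain $A$, let $U_A$ be the decidable tree of sequences with no initial segment in $A$. Call $A$ a *fence* iff every member of $U_A$ has a child in $A$. In a standard graph $\Gamma(\mathcal R,\delta)$, let $S(h,A)$ be the set of computable paths $q$ through $U_A$ with $\mathbf G(h,q)\in\delta$.

**Claim.** *One first-order sentence expresses, in every such graph, that for all $h$ and all fences $A$, the set $S(h,A)$ is a union of $m+1$ $\mathbf I$-learnable sets.*

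**Proof.** Work in the copy of Seq belonging to $h$. By Lemma 4.8 we can quantify over decidable antichains, and being a fence is definable. The conversations $\mathbf X(h,g)$, $g\in\mathcal R$, are exactly the $\mathbf G(h,q)$ with $q$ computable. So we can also quantify over the members of $S(h,A)$.

Let a decidable antichain $B$ represent the set
$$\{\tau\in U_A\mid\text{some child of }\tau\text{ lies in }A\text{ and has an extension in }B\}.$$
This set is c.e. Since $A$ is a fence, every c.e. $W\subseteq U_A$ is represented, by
$$B=\{\tau b0^j\mid\tau b\in A\text{ and }\tau\text{ first enters }W\text{ at step }j\}.$$
So we can quantify over the c.e. subsets of $U_A$. The decidable subsets are those whose complements in $U_A$ are also c.e.

The conditions in Lemma 5.3 use only these sets and the tree order. The sentence says that there are $m+1$ witnesses of the kind in that lemma, such that each $q\in S(h,A)$ satisfies the condition for at least one of them. □

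For $\delta=\mathbf I^m$, the sentence is true by Theorem 2.1, since $h$ itself $\mathbf I^m$-learns $S(h,A)$.

Now let $\delta=\mathbf I^a$. By Theorem 2.1, some $\mathbf I^{m+1}$-learnable set $S$ is not a union of $m+1$ $\mathbf I$-learnable sets. Adding $1$ to all function values preserves both properties, so assume that no member of $S$ takes the value $0$. Let $h$ be an $\mathbf I^{m+1}$-learner for $S$, and let
$$A=\{\rho0\mid\text{all entries of }\rho\text{ are positive}\}.$$
Then $A$ is a fence and $S\subseteq S(h,A)$. Hence the sentence is false. □

For polynomial time players the opposite holds. Their conversations can be enumerated, so a dictionary can identify in the limit which conversation it is translating. It can then turn nearly correct programs into correct ones, and do so bijectively. The bijections come from the following uniform version of the Berman–Hartmanis construction [2].

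**Lemma 5.5.** *Let $a\in\mathbb N$. There are permutations $\theta_{i,j}$ of $\mathbb N$, for $i,j\in\mathbb N$, such that $\theta_{i,j}(e)$ and $\theta_{i,j}^{-1}(e)$ are computable in time polynomial in $|i|+|j|+|e|$ and, whenever $\varphi_i$ and $\varphi_j$ are total,*
$$\varphi_e=^a\varphi_i\quad\Leftrightarrow\quad\varphi_{\theta_{i,j}(e)}=\varphi_j.$$

**Proof.** We suppress the parameters $i,j$. Using $s$, compute in polynomial time the following programs.

- On input $m$, program $\alpha_0(e)$ waits until $\varphi_e$ and $\varphi_i$ have converged to equal values on all but at most $a$ of the arguments $\le m$. It then computes $\varphi_j(m)$.
- On input $m$, program $\beta_0(e)$ waits until $\varphi_e$ and $\varphi_j$ have converged to equal values on all arguments $\le m$. It then computes $\varphi_i(m)$.

Suppose $\varphi_i,\varphi_j$ are total, and put $P=\{e\mid\varphi_e=^a\varphi_i\}$ and $Q=\{e\mid\varphi_e=\varphi_j\}$. The program $\alpha_0(e)$ computes $\varphi_j$ if $e\in P$, and has finite domain otherwise. The program $\beta_0(e)$ computes $\varphi_i$ if $e\in Q$, and has finite domain otherwise. So $\alpha_0$ reduces $P$ to $Q$, and $\beta_0$ reduces $Q$ to $P$.

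Fix an integer $L$ with $|\mathrm{unpad}(d)|\le L|d|$ for all $d$. Using concatenation of dyadic strings, put
$$\alpha(e)=\mathrm{pad}\big(\alpha_0(e),\,e10^{L|e|}\big),\qquad\beta(e)=\mathrm{pad}\big(\beta_0(e),\,e10^{L|e|}\big).$$
For all $i,j$, these maps are 1-1 and strictly increase $|\cdot|$. Their ranges and inverses are computable in polynomial time: unpad gives the only candidate preimage, which can then be checked.

Given $e$, follow the chain $e,\ \beta^{-1}(e),\ \alpha^{-1}(\beta^{-1}(e)),\dots$ for as long as it is defined. It stops within $|e|$ steps. Put $\theta(e)=\alpha(e)$ if the number of steps is even, and $\theta(e)=\beta^{-1}(e)$ if it is odd.

Similarly, given $d$, follow $d,\ \alpha^{-1}(d),\ \beta^{-1}(\alpha^{-1}(d)),\dots$. Return $\alpha^{-1}(d)$ if the number of steps is odd, and $\beta(d)$ if it is even. This map is the inverse of $\theta$. Both maps run in polynomial time. When $\varphi_i,\varphi_j$ are total, $\alpha$ and $\beta$ are reductions, so $e\in P$ iff $\theta(e)\in Q$. □

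**Theorem 5.6** (Bounded Errors Can Be Hidden). *For each $a\in\mathbb N$, a single polynomial time renaming induces isomorphisms*
$$\Gamma(\mathbf{PF},\mathbf{Ex}^a)\cong\Gamma(\mathbf{PF},\mathbf{Ex})\qquad\text{and}\qquad\Gamma(\mathbf{PF},\mathbf{Bc}^a)\cong\Gamma(\mathbf{PF},\mathbf{Bc}).$$

**Proof.** Using pairs of clocked machines, fix a uniformly computable enumeration $x_0,x_1,\dots$ of $K_{\mathbf{PF}}$. We apply identification by enumeration [8], with a time limit. For a position $u$ of length $n$, let $\gamma(u)$ be the least $i<n$ such that $n$ steps of a fixed procedure printing $x_i$ reveal no disagreement with $u$. Let $\gamma(u)=n$ if there is no such $i$. Then $\gamma$ is polynomial time computable. For $x\in K_{\mathbf{PF}}$, the values $\gamma(x[n])$ converge to the least $i$ with $x_i=x$.

Choose $d$ such that, for all $i$, $\varphi_{s(d,i)}$ is the second component of $x_i$. For each number $c$, let $T^c$ be the renaming given by
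$$\pi_u=\theta_{s(d,\gamma(u)),\,s(c,\gamma(u))}.$$
These are permutations for *every* $c$, so $T^c$ is total and computable uniformly in $c$. By **KRT** there is $c$ such that, for all $i$, $\varphi_{s(c,i)}$ is the second component of $T^cx_i$. Let $T=T^c$.

**Claim 1.** *For $x\in K_{\mathbf{PF}}$ and $\mathbf I\in\{\mathbf{Ex},\mathbf{Bc}\}$, we have $x\in\mathbf I^a$ iff $Tx\in\mathbf I$.*

**Proof.** Let $x=(p,q)$, $Tx=(p',q')$ and $i=\lim_n\gamma(x[n])$. Put $\theta=\theta_{s(d,i),s(c,i)}$. We have $\varphi_{s(d,i)}=q$ and $\varphi_{s(c,i)}=q'$. For almost all $n$ we have $p'(n)=\theta(p(n))$, and for these $n$ Lemma 5.5 gives
$$\varphi_{p(n)}=^aq\quad\Leftrightarrow\quad\varphi_{p'(n)}=q'.$$
Since $\theta$ is a permutation, $p$ is eventually constant iff $p'$ is. □

**Claim 2.** *$T$ maps $\mathbf{PF}$ bijectively onto $\mathbf{PF}$.*

**Proof.** The values $\pi_u^{\pm1}(e)$ are polynomial time computable from $u$ and $e$. Since $\gamma(u)\le\mathrm{len}(u)$, their lengths are bounded by a fixed polynomial in $\mathrm{len}(u)+|e|$. This bound does not depend on the lengths of earlier messages, so the growth does not compound over rounds.

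Let $h\in\mathbf{PF}$, and let $\tau'$ have length $n$. To compute $(Th)(\tau')$, build positions $u_i=(\sigma[i],\tau[i])$ by
$$\sigma(i)=h(\tau[i]),\qquad\tau(i)=\pi_{\bar u_i}^{-1}(\tau'(i))\qquad(i<n),$$
and output $\pi_{u_n}(h(\tau))$. The length bound makes $|\tau|$ polynomial in $|\tau'|$, and then $|\sigma|$ is polynomial as well. Hence $Th\in\mathbf{PF}$.

Conversely, let $h'\in\mathbf{PF}$, and let $\tau$ have length $n$. The unique preimage of $h'$ is computed on $\tau$ by setting
$$\sigma(i)=\pi_{u_i}^{-1}(h'(\tau'[i])),\qquad\tau'(i)=\pi_{\bar u_i}(\tau(i))\qquad(i<n),$$
and returning $\pi_{u_n}^{-1}(h'(\tau'))$. The same bounds show that this preimage is in $\mathbf{PF}$. □

The theorem follows from the two claims and (2). □

An unbounded finite number of errors cannot be hidden in this way. The proof uses the fact that an arbitrary isomorphism is automatically computable on a suitable family of conversations.

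**Theorem 5.7.** *For $\mathbf I\in\{\mathbf{Ex},\mathbf{Bc}\}$, we have $\Gamma(\mathbf{PF},\mathbf I^*)\not\cong\Gamma(\mathbf{PF},\mathbf I)$.*

**Proof.** Suppose there is an isomorphism, and let $T$ be its renaming. For $h\in\mathbf{PF}$, consider the conversations $y_b=\mathbf G(h,b000\dots)\in K_{\mathbf{PF}}$.

**Claim.** *$Ty_b$ is computable uniformly in $b$.*

**Proof.** Let $\langle b,k\rangle\ge k$ be Cantor's pairing function. Let $B$ be the set of sequences which, for some $b$ and $k$, extend $b0^k1$ and have length $\langle b,k\rangle+2$. This is a $\mathbf{PF}$-antichain. By Lemma 4.8 and (3), $T_h(B)$ is decidable.

Given $b$ and $k$, search for a member of $T_h(B)$ of length $\langle b,k\rangle+2$. One exists, and its preimage extends $b0^k$. So its first $k+1$ entries form $T_h(b0^k)$. This computes the second component of $Ty_b$. The computable player $Th$ then gives the first component. □

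Let
$$Y=\{b\mid y_b\in\mathbf I^*\}=\{b\mid Ty_b\in\mathbf I\}.$$
In both cases below, we set $h(\emptyset)=0$.

*Case 1: $\mathbf I=\mathbf{Ex}$.* By the claim, $Y\le_T\emptyset''$. That oracle can test whether the first component of $Ty_b$ converges, find its limit, and test whether the limit is a program for the second component. But for $h(\tau)=\tau(0)$ we get $Y=\{b\mid\varphi_b=^*\lambda m.\,0\}$. The $\Sigma_3$-complete index set of cofinite c.e. sets reduces to this set, a contradiction.

*Case 2: $\mathbf I=\mathbf{Bc}$.* By the claim, $Y$ is $\Sigma_3$. But for $h(\tau)=s(\tau(0),\mathrm{len}(\tau))$ we get
$$Y=\{b\mid\forall^\infty n\ \forall^\infty m:\ \varphi_b(n,m)=0\}.$$
Every $\Pi_3$ set has the form $\{i\mid\forall j:\ E_{i,j}\text{ is finite}\}$, with $E_{i,j}$ uniformly c.e. Let $\varphi_{b(i)}(n,m)$ be $1$ if a new element enters some $E_{i,j}$ with $j\le n$ at step $m$, and $0$ otherwise. Then $b(i)\in Y$ iff all $E_{i,j}$ are finite. So $Y$ is $\Pi_3$-hard, a contradiction. □

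We collect the results of this section.

**Theorem 5.8** (Classification).

1. *A standard learning graph determines its class of players.*
2. *On $\mathcal R$, distinct standard criteria give graphs that are not elementarily equivalent.*
3. *On $\mathbf{PF}$, the standard criteria give exactly five isomorphism types, corresponding to*
$$\{\mathbf{Ex}^n\mid n\in\mathbb N\},\quad\{\mathbf{Ex}^*\},\quad\{\mathbf{Bc}^n\mid n\in\mathbb N\},\quad\{\mathbf{Bc}^*\},\quad\{\mathbf M\}.$$

**Proof.** Item 1 is Theorem 5.1. Item 2 follows from Proposition 5.2 and Theorem 5.4. Item 3 follows from Proposition 5.2 and Theorems 5.6 and 5.7. □

The renaming in Theorem 5.6 may raise the degree of a player's polynomial time bound. We leave open whether finite error bounds are visible on a fixed class $\mathbf F_k$, for example among linear time players.
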